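# The Worst-Case Best-Estimate Error of the Markov Incremental Subgradient Method, up to a Triple Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the fixed-stepsize subgradient method in which an estimate moves among $N$ nodes according to an irreducible Markov chain with uniform stationary distribution. Johansson, Rabi and Johansson bounded the error of the best estimate at each node by the second moment of a return time. For convex problems with bounded subgradients and a nonempty bounded solution set, we replace this moment by a radius of the transition graph and the value of a semidefinite program. Neither depends on the sizes of the nonzero transition probabilities. For every chain, our bound is attained within a factor $O(\log\log\log N)$ by a problem of dimension at most $N+1$. We also show that conductance and diameter cannot replace the semidefinite program. The guarantees are asymptotic and hold with probability 1.

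## I. INTRODUCTION

A network can minimize a sum of private costs by forwarding one estimate from neighbor to neighbor, with each recipient taking a subgradient step. When the stepsize is fixed, some error may persist forever. This paper asks how large the network can force that error to be.

### A. Problem Formulation

The problem is

$$\underset{\theta\in\Theta}{\text{minimize}}\quad q(\theta)=\sum_{j=1}^N q_j(\theta),$$

with $\Theta\subseteq\mathbb R^d$ and optimal value $q^*$. The Markov randomized incremental subgradient method (MRISM) of [6] is

$$\theta_{k+1}=\mathcal P_\Theta\{\theta_k-\alpha g_{w_k}(\theta_k)\}.\tag{1}$$

Here $\mathcal P_\Theta$ is Euclidean projection, $g_j(\theta)$ is a subgradient of $q_j$ of norm at most $C$, and $\{w_k\}$ is a Markov chain with transition matrix $P$. Let $\{\theta^i_k\}$ be the subsequence of iterates with $w_k=i$.

For scalar $\theta$ and an irreducible aperiodic chain with uniform stationary distribution, [6, Theorem 5] gives, with probability 1,

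$$\inf_k q(\theta_k^i)\le q^*+\frac{\alpha C^2K}{2},\qquad i=1,\dots,N.\tag{2}$$

The constant $K\ge N^2$ is the largest second moment of a return time.

We seek the smallest constant that can replace $K$ in all dimensions, for problems with a nonempty bounded solution set. Up to universal factors, we show that it lies between

$$N(\rho+\Lambda)\quad\text{and}\quad N(\rho+\Lambda L_N),\qquad L_N=\log_2\log_2\log_2(8N).$$

The radius $\rho$ and the semidefinite value $\Lambda$ are defined in Section II.

### B. Related Work

The MRISM extends the randomized method of Nedić and Bertsekas [9], and its return-time analysis is developed further in [7]. Ram, Nedić and Veeravalli [11] give bounds in terms of a geometric mixing rate. With a fixed stepsize, the analysis of Duchi et al. [5] gives an error term of order $\alpha C^2Nt_{\rm mix}$, where $t_{\rm mix}$ is a mixing time. Their lower bound concerns the worst sampling process with a given mixing time, whereas ours holds for each chain. Biyikoglu and Srikant [2] use Poisson's equation to cover periodic chains, under a regularity condition on the subgradients. The results of [2], [5] include finite-time guarantees for averaged iterates, which ours do not supersede.

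Several of our tools have known origins. The semidefinite program is modeled on the Goemans–Linial relaxation of sparsest cut, and its dual on the expander flows of Arora, Rao and Vazirani [1]. Building fast walks from flows is an idea of Chen, Lovász and Pak [3]. Lemma 2 uses a change of density in the style of Pietsch and Maurey, and Lemma 4 uses Nummelin's splitting [10]. Changing the comparison point from one scale to the next is familiar from last-iterate analysis [12].

### C. Outline

Section II proves the upper and lower bounds. Section III treats scalar problems without any condition on the solution set. Section IV evaluates the bounds on particular networks, and Section V concludes.

## II. ERROR OF THE PEER-TO-PEER ALGORITHM

*Assumption 1:* a) The set $\Theta$ is nonempty, closed and convex. Each $q_j$ is convex, with a chosen subgradient satisfying $\|g_j(\theta)\|\le C$ at every $\theta\in\Theta$. b) $N\ge2$, and $P$ is irreducible and doubly stochastic. c) The set of minimizers of $q$ on $\Theta$ is nonempty and bounded.

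Part c) is not required in [6]. It holds, for example, when $\Theta$ is compact.

The *transition graph* has an edge $(i,j)$ whenever $P_{ij}>0$. A walk $\gamma=(v_0,\dots,v_n)$ in this graph has length $|\gamma|=n$, start $\gamma^-=v_0$ and end $\gamma^+=v_n$. It *departs* from $v_0,\dots,v_{n-1}$ and *arrives* at $v_1,\dots,v_n$, counted with multiplicity. We write $\operatorname{avg}$ for the uniform average over nodes.

Let $\rho$ be the least integer such that every node can be reached within $\rho$ steps from at least $19N/20$ nodes. It is at most the diameter $\Delta$. If all edges are two-way, then also $\Delta\le2\rho$.

For prices $a,b\in\mathbb R^N$, let $\ell(\gamma)$ be the sum of $a_i+b_j$ over the steps $(i,j)$ of $\gamma$. Define

$$\begin{aligned}\Lambda=\sup\quad&\operatorname{avg}\,(\|u_j\|-a_j-b_j)\\ \text{subject to}\quad&u_1,\dots,u_N\in\mathbb R^N,\quad \textstyle\sum_j u_j=0,\\ &a_i+b_j\ge0\quad\text{for every edge }(i,j),\\ &\|u_{\gamma^+}-u_{\gamma^-}\|^2\le|\gamma|^2+\ell(\gamma)\quad\text{for every walk }\gamma.\end{aligned}\tag{3}$$

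Only simple paths matter in the last constraint, and (3) can be written as a semidefinite program in the prices and the Gram matrix of the $u_j$.

A centered regular simplex of radius $1/2$, with zero prices, shows that $\Lambda\ge1/2$. Averaging the constraints for single edges with weights $P_{ij}/N$ gives

$$\operatorname{avg}(a_j+b_j)\ge\max\{0,\;2\mu\operatorname{avg}\|u_j\|^2-1\},$$

where $\mu>0$ is the spectral gap of $(P+P^T)/2$. Hence

$$\Lambda\le1+\frac1{8\mu}.\tag{4}$$

Dividing $\theta$ by $\alpha C$ and the costs by $\alpha C^2$ reduces the analysis to $\alpha=C=1$. We use this normalization in the proofs and put $f=q/N$ and $f^*=q^*/N$. Then $f$ and all $q_j$ are 1-Lipschitz on $\Theta$.

The plan is to show that some finite walk always leads to a good estimate. We find it using an auxiliary random process. The actual chain then follows such walks infinitely often.

### A. Preliminaries

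We use four lemmas, all under Assumption 1. The first extracts a flow from (3).

A *balanced flow* is a finitely supported family of weights $\varphi_\gamma\ge0$ on walks of positive length, such that the weighted numbers of departures and of arrivals both equal $1/N$ at every node. It follows that the walks starting at a node have the same total weight as those ending there. For vectors $x=(x_j)$, put

$$Q_\varphi(x)=\sum_\gamma\varphi_\gamma\|x_{\gamma^+}-x_{\gamma^-}\|^2.$$

*Lemma 2:* Let $\kappa=1225(\Lambda+1)$. There are a balanced flow $\varphi$ with $\sum_\gamma\varphi_\gamma|\gamma|^2\le\kappa$ and a probability vector $\nu$ with $1/(5N^2)\le\nu_j\le5/N$ such that, whenever $\sum_j\nu_jx_j=0$,

$$\sum_j\nu_j\|x_j\|^2\le\kappa Q_\varphi(x),\tag{5}$$

$$\sum_\gamma\varphi_\gamma|\gamma|\big(\|x_{\gamma^-}\|+\|x_{\gamma^+}\|\big)\le\sqrt{\kappa Q_\varphi(x)}.\tag{6}$$

*Proof:* Put $M=\Lambda+1$. The balanced flows on walks of length at most $N$ form a compact polytope, which contains the single-edge flow $P_{ij}/N$. For fixed $u$ with $\sum_ju_j=0$, maximize

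$$Q_\psi(u)-\sum_\gamma\psi_\gamma|\gamma|^2$$

over this polytope. The dual linear program minimizes $\operatorname{avg}(a_j+b_j)$ subject to the last constraint of (3) on these walks. Its solution has $a_i+b_j\ge-1$ on edges, so adding 1 to each $a_i$ makes it feasible in (3). Therefore

$$\min_\psi\Big[\operatorname{avg}\|u_j\|-Q_\psi(u)+\sum_\gamma\psi_\gamma|\gamma|^2\Big]\le M.$$

The bracket is continuous, affine in $\psi$, and concave in the Gram matrix of $u$. Since the polytope is compact, Sion's minimax theorem [13] gives one $\psi$ for which the bracket is at most $M$ for all such $u$. Taking $u=0$, and then optimizing over the scale of $u$, yields

$$\sum_\gamma\psi_\gamma|\gamma|^2\le M,\qquad(\operatorname{avg}\|u_j\|)^2\le4MQ_\psi(u).\tag{7}$$

To construct $\nu$, maximize $\operatorname{avg}\sqrt{M^2+\|u_j\|^2}-Q_\psi(u)$ subject to $\sum_ju_j=0$. By (7), a maximizer exists, and comparison with $u=0$ shows that it has $\operatorname{avg}\|u_j\|\le4M$. Thus the numbers $\omega_j=\sqrt{M^2+\|u_j\|^2}$ satisfy $\omega_j\ge M$ and $\operatorname{avg}\omega_j\le5M$.

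Given $x$, let $\bar x=\operatorname{avg}x_j$. Add a small positive multiple of the Gram matrix of $(x_j-\bar x)$ to that of the maximizer. First-order optimality gives

$$\operatorname{avg}\frac{\|x_j-\bar x\|^2}{2\omega_j}\le Q_\psi(x).$$

Choose $\nu_j$ proportional to $1/\omega_j$. Since $1/(5M)\le\operatorname{avg}(1/\omega_j)\le1/M$ and $M\le\omega_j\le5MN$, the bounds on $\nu_j$ follow, and

$$\sum_j\nu_j\|x_j-\bar x\|^2\le10MQ_\psi(x).\tag{8}$$

Finally, cut each walk $\gamma=(v_0,\dots,v_n)$ at $v_m$, separately for each $m=0,\dots,n-1$. Give both pieces weight $\psi_\gamma/n$ and discard pieces of length zero. The resulting flow $\varphi$ is balanced, with $\sum_\gamma\varphi_\gamma|\gamma|^2\le M$ and $Q_\psi\le2Q_\varphi$.

Now let $\sum_j\nu_jx_j=0$. Then (8) implies (5). Also $\|\bar x\|\le5\operatorname{avg}\|x_j-\bar x\|$, so (7) gives $\operatorname{avg}\|x_j\|\le6\sqrt{8MQ_\varphi(x)}$. Each piece has its cut node as an endpoint, so the sum of its two endpoint norms is at most $2\|x_{v_m}\|$ plus the norm of the difference between its endpoint vectors. By balance and Cauchy–Schwarz, the left side of (6) is at most

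$$2\operatorname{avg}\|x_j\|+\sqrt{MQ_\varphi(x)}\le35\sqrt{MQ_\varphi(x)}.\qquad\blacksquare$$

We fix these $\varphi,\nu,\kappa$ and write $Q=Q_\varphi$.

To allow passage to limits later, we retain only two properties of (1). Let $\Sigma$ be a nonempty set of walks closed under extension. A map $\theta:\Sigma\to\Theta$ is *admissible* if, whenever $\sigma$ ends at $j$ and $\sigma'$ extends it by one edge,

$$\|\theta(\sigma')-\theta(\sigma)\|\le1,$$

$$\|\theta(\sigma')-y\|^2\le\|\theta(\sigma)-y\|^2-2\big(q_j(\theta(\sigma))-q_j(y)\big)+1\quad\text{for all }y\in\Theta.$$

Running (1) along every walk from a given initial state produces an admissible map.

Let $q_\gamma$ be the sum of $q_j$ over the departures of $\gamma$, so that $\sum_\gamma\varphi_\gamma q_\gamma=f$. The estimate moves by at most $m$ in $m$ steps, and $\sum_{m<n}(2m+1)=n^2$. Summing along $\gamma$, as in [6, Lemma 4], gives for the concatenation $\sigma\gamma$

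$$\|\theta(\sigma\gamma)-y\|^2\le\|\theta(\sigma)-y\|^2-2\big(q_\gamma(\theta(\sigma))-q_\gamma(y)\big)+|\gamma|^2.\tag{9}$$

The *flow process* $\sigma_t\in\Sigma$ evolves in continuous time. When its endpoint $X_t$ equals $i$, it appends each walk $\gamma$ with $\gamma^-=i$ at rate $\varphi_\gamma/\nu_i$. The endpoint is a Markov chain with stationary law $\nu$. The second lemma shows that the estimate spreads only diffusively under this process.

*Lemma 3:* Let $\theta$ be admissible and put $\vartheta_t=\theta(\sigma_t)$. Suppose $X_0\sim\nu$ and $\mathbb E\|\vartheta_0\|^2<\infty$. Define

$$m_t=\mathbb E\vartheta_t,\qquad V_t=\mathbb E\|\vartheta_t-m_t\|^2,$$

$$x_j(t)=\mathbb E[\vartheta_t\mid X_t=j]-m_t,\qquad H_t=\sum_j\nu_j\|x_j(t)\|^2.$$

Then $H_t\le\max\{V_0,4\kappa^2\}$ and $V_t\le3V_0+6\kappa t$. For all $y\in\Theta$ and $B\ge0$,

$$\mathbb E\|\vartheta_B-y\|^2\le\mathbb E\|\vartheta_0-y\|^2-2\int_0^B\big(f(m_t)-f(y)\big)\,dt+2V_0+6\kappa B.\tag{10}$$

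*Proof:* Rates and jumps are bounded, so we may differentiate these expectations using the generator. Let $d_\gamma$ be the mean displacement caused by appending $\gamma$, given $X_t=\gamma^-$. Then $\|d_\gamma\|\le|\gamma|$, and

$$\nu_j(\dot x_j+\dot m_t)=\sum_{\gamma^+=j}\varphi_\gamma(x_{\gamma^-}+d_\gamma)-\sum_{\gamma^-=j}\varphi_\gamma x_j.$$

The terms in $m_t$ on the right have canceled by balance. Take the inner product with $2x_j$ and sum over $j$. Since $\sum_j\nu_jx_j=0$, (6) gives

$$\dot H_t=-Q(x)+2\sum_\gamma\varphi_\gamma\langle x_{\gamma^+},d_\gamma\rangle\le-Q(x)+2\sqrt{\kappa Q(x)}\le-\tfrac12Q(x)+2\kappa.$$

Together with $H_0\le V_0$ and (5), this proves the bound on $H_t$. It also gives

$$\int_0^BQ(x(t))\,dt\le2V_0+4\kappa B.\tag{11}$$

By Jensen's inequality and the Lipschitz property,

$$\mathbb E[q_\gamma(\vartheta_t)\mid X_t=\gamma^-]\ge q_\gamma(m_t)-|\gamma|\,\|x_{\gamma^-}\|.$$

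Hence (9) and (6) imply

$$\begin{aligned}\frac d{dt}\mathbb E\|\vartheta_t-y\|^2&\le-2\big(f(m_t)-f(y)\big)+\kappa+2\sqrt{\kappa Q(x)}\\&\le-2\big(f(m_t)-f(y)\big)+2\kappa+Q(x).\end{aligned}$$

Integrating and using (11) proves (10).

The left side equals $\dot V_t+2\langle\dot m_t,m_t-y\rangle$, and the inequality holds at each time for every $y\in\Theta$. Choosing $y=m_t$ gives $\dot V_t\le2\kappa+Q(x)$. Now (11) bounds $V_t$. ∎

Let $\mathcal U$ be the set of nodes from which at least $N/2$ nodes can be reached within $\rho$ steps. At most $N^2/20$ ordered pairs are more than $\rho$ steps apart. Thus at most $N/10$ nodes lie outside $\mathcal U$, and $\nu(\mathcal U)\ge1/2$. Since $1/2+19/20>1$, every node can be reached within $2\rho$ steps from every node of $\mathcal U$.

For a fixed admissible map and $0<\varepsilon\le1$, define

$$h(\varepsilon)=\inf\big\{f(y)+\varepsilon\|\theta(\sigma)-y\|:\ y\in\Theta,\ \sigma\in\Sigma,\ \sigma^+\in\mathcal U\big\}.$$

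We want to bound $h(1)$, which is the infimum of $f(\theta(\sigma))$ over walks ending in $\mathcal U$. In the setting of Lemma 3, $\mathbb E[\|\vartheta_t-m_t\|^2\mid X_t\in\mathcal U]\le2V_t$, and therefore

$$f(m_t)\ge h(\varepsilon)-\varepsilon\sqrt{2V_t}.\tag{12}$$

The third lemma bounds $h$ at small arguments.

*Lemma 4:* If $\varepsilon\le1/\log_2(8N)$, then $h(\varepsilon)\le f^*+108\kappa$.

*Proof:* Let $R_t$ be the transition semigroup of $X_t$. By (5),

$$\frac d{dt}\operatorname{Var}_\nu(R_tx)=-Q(R_tx)\le-\frac1\kappa\operatorname{Var}_\nu(R_tx).$$

Applying this to the indicator of $j$ gives $|R_t(i,j)/\nu_j-1|\le5N^2e^{-t/(2\kappa)}$. So $R_\tau(i,j)\ge\nu_j/2$ for $\tau=2\kappa\ln(10N^2)$.

A *transfer* runs the flow process in rounds of duration $\tau$. After a round from $i$ to $j$, it stops with probability $\nu_j/(2R_\tau(i,j))$. From any start, each round is the last with probability $1/2$, and the final node has law $\nu$.

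Suppose that a transfer starts from $\nu$. Then every round, conditional on taking place, also starts from $\nu$. The whole appended walk $\Gamma$ thus satisfies

$$\mathbb E\,q_\Gamma(y)=2\tau f(y)\quad\text{for each fixed }y\in\Theta.\tag{13}$$

Apply Lemma 3 to the step counter $\theta(\sigma)=|\sigma|$, which is admissible for the costs $q_j(\theta)=-\theta$ on $\mathbb R$, starting from a walk of length zero. It shows that the length appended in one round, whose mean is $\tau$, has variance at most $6\kappa\tau\le\tau^2$. By Minkowski's inequality,

$$(\mathbb E|\Gamma|^2)^{1/2}\le\sqrt2\,\tau\sum_{n\ge0}2^{-n/2}\le W:=5\tau.$$

Now extend some walk of $\Sigma$ to a node drawn from $\nu$. Then alternate transfers with runs of the flow process of duration $B=W^2/\kappa$. Let $\Gamma_n$ be the $n$th transfer, $\mathcal F_n$ the history before it, and $Y_n$ the estimate after it. Put

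$$v_n=\mathbb E[|\Gamma_n|^2\mid\mathcal F_n],\qquad s_n=\sqrt{3v_n+6\kappa B}.$$

Then $\mathbb Ev_n\le W^2$ and $\mathbb Es_n\le3W$.

Let $y$ be a minimizer, and condition on $\mathcal F_n$. Lemma 3 applies to the run after $\Gamma_n$, with $V_0\le v_n$ and $V_t\le s_n^2$. The next transfer starts from $\nu$. By (9), (13) and Cauchy–Schwarz, it changes the expected squared distance to $y$ by at most

$$-4\tau\big(f(m_B)-f^*\big)+2Ws_n+W^2.$$

Add (10), apply (12), and take expectations:

$$\mathbb E\|Y_{n+1}-y\|^2-\mathbb E\|Y_n-y\|^2\le-2(B+2\tau)\big(h(\varepsilon)-f^*-5\varepsilon W\big)+15W^2.$$

The right side does not depend on $n$, so it cannot be negative. Hence $h(\varepsilon)\le f^*+5\varepsilon W+8\kappa$. The claim follows from $W\le20\kappa\log_2(8N)$. ∎

The last lemma replaces transfers by shortest paths. These are quicker, but they visit the nodes unevenly, which costs an amount proportional to the distance from the comparison point.

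*Lemma 5:* Let $D=2\rho+2\kappa$. For all $\varepsilon,\varepsilon'\in(0,1]$,

$$h(\varepsilon)\le h(\varepsilon')+12\kappa+3D\Big(\varepsilon+\varepsilon'+\frac{\varepsilon^2}{\varepsilon'}\Big).$$

*Proof:* Fix $y\in\Theta$ and a walk $\sigma\in\Sigma$ ending in $\mathcal U$. Put

$$r=\|\theta(\sigma)-y\|,\qquad B=3D/\varepsilon',\qquad s^2=3D^2+6\kappa B.$$

Take any $\sigma'\in\Sigma$ ending in $\mathcal U$ with $r':=\|\theta(\sigma')-y\|\le r$. Extend it by at most $2\rho$ steps to a node drawn from $\nu$, and then run the flow process for time $B$. We have $V_0\le D^2$ and $\mathbb E\|\vartheta_0-y\|^2\le r'^2+2rD+D^2$. Lemma 3 and (12) give $H_B\le D^2$, $V_B\le s^2$ and

$$\|m_B-y\|^2\le r'^2+\eta,\qquad\eta:=2rD+s^2-2B\big(h(\varepsilon)-\sqrt2\,\varepsilon s-f(y)\big).$$

Since $\nu(\mathcal U)\ge1/2$, the conditional mean of $\vartheta_B-m_B$ given $X_B\in\mathcal U$ has norm at most $\sqrt{2H_B}$. Expanding around $m_B$ gives

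$$\mathbb E\big[\|\vartheta_B-y\|^2\mid X_B\in\mathcal U\big]\le\|m_B-y\|^2+3D\|m_B-y\|+2s^2.$$

Suppose that $\eta':=\eta+3rD+2s^2$ is negative. Then $\|m_B-y\|\le r$, so some extension of $\sigma'$ ends in $\mathcal U$ with squared distance at most $r'^2+\eta'$ from $y$. The number $\eta'$ does not depend on $\sigma'$. Starting at $\sigma$ and repeating would make a squared distance negative.

Thus $\eta'\ge0$, which means

$$h(\varepsilon)\le f(y)+\tfrac56\varepsilon'r+\tfrac32D\varepsilon'+9\kappa+\varepsilon\sqrt{6D^2+36\kappa D/\varepsilon'}.$$

The last term is at most $3D\varepsilon+3\kappa+3D\varepsilon^2/\varepsilon'$. Take the infimum over $y$ and $\sigma$. ∎

### B. Convergence

*Theorem 6:* There is a universal constant $c_1$ with the following property. Under Assumption 1, for every dimension, stepsize and initial state, with probability 1,

$$\liminf_{k\to\infty}q(\theta_k^i)\le q^*+c_1\alpha C^2N(\rho+\Lambda L_N),\qquad i=1,\dots,N.$$

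*Proof:* Set $\varepsilon_n=2^{1-(3/2)^n}$. Then $\varepsilon_0=1$, and both $\sum_n\varepsilon_n$ and $\sum_n\varepsilon_n^2/\varepsilon_{n+1}$ converge. For some $n=O(L_N)$ we have $\varepsilon_n\le1/\log_2(8N)$. Apply Lemma 5 $n$ times, and then Lemma 4. Every admissible map satisfies

$$h(1)\le f^*+E,\qquad E=O(D+\kappa L_N)=O(\rho+\Lambda L_N),\tag{14}$$

where $E$ depends only on the graph.

Next, consider the actual chain at its returns to $w_0$. An excursion departs from each node once in expectation, because the stationary law is uniform. Its length has second moment at most $K<\infty$. By (9), an excursion started with estimate $\theta$ changes the expected squared distance to a minimizer by at most $-2N(f(\theta)-f^*)+K$. This is less than $-K$ outside

$$S=\{\theta\in\Theta:f(\theta)\le f^*+K/N\}.$$

Optional stopping shows that $S$ is reached from every start. Hence, with probability 1, the estimate lies in $S$ at infinitely many returns. By convexity and Assumption 1c), $S$ is compact.

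We claim that there is an $n_0$ such that, from each estimate in $S$ at node $w_0$, some walk of length at most $n_0$ ends in $\mathcal U$ with $f<f^*+E+1$. Otherwise, for each $n$, choose an estimate in $S$ for which all walks of length at most $n$ fail. Let $\theta^{(n)}$ be the map that (1) generates from it. There are countably many walks, and $\theta^{(n)}(\sigma)$ is bounded in $n$ for each of them. A subsequence therefore converges pointwise. Its limit is admissible, since the $q_j$ are continuous on $\Theta$, and has $h(1)\ge f^*+E+1$. This contradicts (14).

Extending such a walk to node $i$ takes at most $2\rho$ steps and increases $f$ by at most $2\rho$. The chain follows the extended walk with probability at least $p^{n_0+2\rho}$, where $p$ is the least positive entry of $P$. Apply the conditional Borel–Cantelli lemma to returns in $S$ spaced more than $n_0+2\rho$ steps apart. With probability 1,

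$$f(\theta^i_k)\le f^*+E+1+2\rho$$

infinitely often. Undoing the normalization completes the proof. ∎

### C. Lower Bound

*Theorem 7:* There is a universal constant $c_2>0$ with the following property. For every $P$ satisfying Assumption 1b) and all $\alpha,C>0$, there are a problem satisfying Assumption 1 with compact $\Theta$ and $d\le N+1$, an initial estimate, and a node $i$ such that, on every sample path,

$$q(\theta^i_k)\ge q^*+c_2\alpha C^2N(\rho+\Lambda)\quad\text{for all }k.$$

*Proof:* We give three problems, each with $\alpha=1$.

*A constant error.* Take $q_j(\theta)=|\theta|$ on $[-1,1]$ and $\theta_0=1/2$. Then $f(\theta_k)-f^*=1/2$ for all $k$.

*The radius.* For some node $i$, fewer than $19N/20$ nodes can reach $i$ within $\rho-1$ steps. Give these nodes the cost $-\theta/40$ and all others the cost $\theta$. Take $\Theta=[0,\rho]$ and $\theta_0=\rho$. The slope of $f$ is at least $1/40$. When $w_k=i$, the preceding $\min\{k,\rho-1\}$ updates all used the cost $-\theta/40$. Thus $\theta_k\ge(\rho-1)/40$, and $f(\theta_k)-f^*\ge(\rho-1)/1600$.

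*The semidefinite value.* Put $\delta=1/4000$. Because of the first problem, we may assume $\delta(\Lambda-1)\ge248$. Choose a feasible point of (3) with value at least $\Lambda-1$, and set

$$A=\operatorname{avg}\|u_j\|,\quad p_j=a_j+b_j,\quad u_{\max}=\max_j\|u_j\|,\quad b_{\max}=\max_j|b_j|.$$

Then $A\ge\Lambda-1$ and $0\le\operatorname{avg}p_j\le A$.

For large $T$, let $\theta=(x,\zeta)$ range over $\{x\in\mathbb R^N:\|x\|\le u_{\max}+1\}\times[0,T]$. With $z=\zeta/T$, define

$$q_j(\theta)=\|x-\delta zu_j\|-z\lambda_j,\qquad\lambda_j=62+864\delta^2p_j.$$

Use the zero subgradient of the norm at the origin, and start at $(0,T)$. For large $T$, the subgradients have norm at most 2, and $z$ changes by at most $1/T$ per step.

Since $\sum_ju_j=0$, we have $\|x\|\le\operatorname{avg}\|x-\delta zu_j\|$. By the triangle inequality, this average is at least $\delta zA/2$. Hence

$$f(\theta)\ge z(\delta A/4-62),\qquad f^*\le f(0)=0.\tag{15}$$

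We will show that $z_k\ge1/2$ forever.

Put $\xi_k=\delta z_ku_{w_k}$ and $e_k=\|x_k-\xi_k\|$. Unless $e_k=0$, the point $x_k$ takes a unit step toward $\xi_k$. In particular, its projection is never active. For $n\le k$, let $\ell_{n,k}=\ell(w_n,\dots,w_k)$. When $T\ge u_{\max}$, (3) gives

$$\|\xi_k-\xi_n\|\le2\delta(k-n)+\delta\sqrt{\ell_{n,k}}.\tag{16}$$

Expanding the square also gives

$$\|x_{k+1}-\xi_n\|^2\le\|x_k-\xi_n\|^2-2e_k+2\|\xi_k-\xi_n\|+1.\tag{17}$$

Starting at any time $k_0$, divide time into phases. Consider a phase that starts at $n$, with $e=e_n$. Its end $n'$ is defined in two cases.

If $e<4$, let $n'=n+1$. Then (16) gives $e_{n'}\le3+2\delta+\delta\sqrt{\ell_{n,n'}}$.

If $e\ge4$, let $n'$ be the first later time at which $e_{n'}\le e/2$ or $J:=\|\xi_{n'}-\xi_n\|>e/8$. For $n\le k<n'$, (17) decreases the squared distance to $\xi_n$ by at least $e_k>e/2$. Therefore

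$$\sum_{k=n}^{n'-1}e_k\le e^2,\qquad n'-n\le2e,\qquad e_{n'}\le e+J.$$

If $J>e/8$, then (16) gives $J\le32\delta J+\delta\sqrt{\ell_{n,n'}}$, and so $e_{n'}\le9J\le18\delta\sqrt{\ell_{n,n'}}$.

In all cases, the errors within the phase sum to at most $e^2+4$, and

$$e_{n'}^2\le e^2/4+19+324\delta^2\ell_{n,n'}.$$

Sum over the phases that start before a given time $k_1>k_0$, using the last inequality for all but the final one. This yields

$$\sum_{k=k_0}^{k_1-1}e_k\le\tfrac43(2u_{\max}+1)^2+30(k_1-k_0)+432\delta^2\ell_{k_0,k_1}.\tag{18}$$

Suppose that $z$ first falls below $1/2$ at time $k_1$. Let $k_0$ be the last earlier time with $z=1$. For $T\ge2$, no projection is active between these times. Write

$$p_{w_k}=(a_{w_k}+b_{w_{k+1}})+(b_{w_k}-b_{w_{k+1}}).$$

The first term is nonnegative. Summing the second by parts gives, for $T\ge b_{\max}$,

$$\sum_{k=k_0}^{k_1-1}z_kp_{w_k}\ge\tfrac12\ell_{k_0,k_1}-2b_{\max}-(k_1-k_0).$$

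Combining this with (18) and $864\delta^2\le1$, we obtain

$$\sum_{k=k_0}^{k_1-1}q_{w_k}(\theta_k)\le G:=\tfrac43(2u_{\max}+1)^2+2b_{\max}.$$

Our subgradients satisfy $\langle g_j(\theta),\theta\rangle=q_j(\theta)$. Each unprojected step therefore has $\|\theta_{k+1}\|^2\ge\|\theta_k\|^2-2q_{w_k}(\theta_k)$. It follows that

$$T^2/4+(u_{\max}+1)^2\ge\|\theta_{k_1}\|^2\ge T^2-2G.$$

Since $G$ depends on neither $T$ nor the path, this is impossible for large $T$. By (15), $f(\theta_k)-f^*\ge\delta(\Lambda-1)/8-31$ for all $k$.

After rescaling, the largest of the three errors is at least a universal multiple of $\alpha C^2N(\rho+\Lambda)$. ∎

*Corollary 8:* Let $K^*(P)$ be the least constant for which (2) holds with probability 1 for all problems satisfying Assumption 1, in all dimensions and from all initial states. Then

$$2c_2N(\rho+\Lambda)\le K^*(P)\le2c_1N(\rho+\Lambda L_N).$$

In particular, $K^*(P)$ has order exactly $N\rho$ whenever $\rho\ge\Lambda L_N$.

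## III. EXTENSIONS

In the scalar setting of [6], both $\Lambda$ and the condition on the solution set can be dropped.

*Theorem 9:* Let $d=1$, and let Assumption 1a) and 1b) hold. With probability 1,

$$\liminf_{k\to\infty}q(\theta^i_k)\le q^*+\alpha C^2N\big(\Delta+\tfrac12\big),\qquad i=1,\dots,N.$$

This includes the case $q^*=-\infty$. If all edges are two-way, the bound is optimal up to a universal factor.

*Proof:* Fix $y\in\Theta$ and suppose that $f(\theta_k)>f(y)+1/2$ for all large $k$. Then $|\theta_k-y|>1/2$, so the iterates eventually stay on one side of $y$, say to the right.

Let $y'$ be the smallest point to the right of $y$ with $f(y')=f(y)+1/2$. Then $\operatorname{avg}g_j(y')>0$, and eventually $\theta_k>y'$. Subgradients are monotone, and projection at the left endpoint of $\Theta$ is eventually inactive. Thus

$$\theta_{k+1}\le\theta_k-g_{w_k}(y')$$

for large $k$. By the ergodic theorem this forces $\theta_k\to-\infty$, a contradiction outside a null event.

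So $f(\theta_k)\le f(y)+1/2$ infinitely often. From each such time, node $i$ is reached within $\Delta$ steps with probability bounded away from zero, and meanwhile $f$ rises by at most $\Delta$. Apply the conditional Borel–Cantelli lemma, and let $y$ run through a minimizing sequence.

Optimality follows from the first two problems in the proof of Theorem 7, since $\Delta\le2\rho$. ∎

## IV. EXAMPLES

Suppose the transition graph is vertex-transitive. Average the last constraint of (3) over a uniformly random shortest path between two independent uniform nodes. By symmetry,

$$2\operatorname{avg}\|u_j\|^2\le\Delta^2+\Delta\operatorname{avg}(a_j+b_j),$$

so $\Lambda\le9\Delta/8$. For the simple random walk on a regular expander of fixed degree, (4) gives $\Lambda=O(1)$, while $\rho$ has order $\log N$. Table I combines these facts with standard hitting-time and mixing-time estimates [8].

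**TABLE I.** Order of the constant multiplying $\alpha C^2$, for the simple random walk on nonbipartite networks.

| Network | $K$ in [6] | $Nt_{\rm mix}$ | Theorem 6 | Theorem 7 |
|---|---|---|---|---|
| Ring | $N^3$ | $N^3$ | $N^2L_N$ | $N^2$ |
| Square torus | $N^2\log N$ | $N^2$ | $N^{3/2}L_N$ | $N^{3/2}$ |
| Expander | $N^2$ | $N\log N$ | $N\log N$ | $N\log N$ |

One might hope to replace $\Lambda$ by the inverse conductance

$$\beta=\max_{0<|S|\le N/2}\frac{|S|}{\sum_{i\in S,\,j\notin S}P_{ij}}.$$

Our last example rules this out.

*Proposition 10:* The ratio $K^*(P)/\big(N(\beta+\Delta)\big)$ is unbounded over symmetric irreducible transition matrices.

*Proof:* We use the integrality gap for balanced separators of Devanur, Khot, Saket and Vishnoi [4]. For every $R>0$, it provides a multigraph on some number $n$ of vertices, a number $\eta>0$, and unit vectors $v_1,\dots,v_n$ with zero sum, such that:

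- their squared distances satisfy the triangle inequality;
- their squared distances sum to at most $\eta$ over the edges;
- every cut with both sides of size at least $n/3$ contains at least $R\eta$ edges.

Put $\chi=R\eta/n$. Repeatedly delete any set $S$ of at most half the remaining vertices that has fewer than $\chi|S|$ edges to the other remaining vertices. Fewer than $n/3$ vertices are deleted in total, since on first reaching that number the deleted set would violate the cut property. The remaining graph has edge expansion at least $\chi$, and the mean $\bar v$ of its vectors has norm at most $1/2$.

Replace each remaining vertex by a clique of $s$ nodes, with $s\ge\chi$ large. Replace each edge by a link between the corresponding cliques, with no two links sharing a node. Let $P$ be the average of two moves: choosing a uniform node of the current clique, and crossing the incident link (or staying if there is none). Then $\Delta\le2n$.

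Given $|S|\le N/2$, round $S$ to a union of cliques by majority, changing the membership of $m$ nodes. The clique moves contribute at least $m/4$ to $\sum_{i\in S,j\notin S}P_{ij}$. At least $\chi(|S|-m)/s-m$ links leave $S$. Hence

$$\sum_{i\in S,\,j\notin S}P_{ij}\ge\frac m4+\frac12\max\Big\{0,\frac{\chi|S|}s-2m\Big\}\ge\frac{\chi|S|}{8s}.$$

Since $N\ge2ns/3$, this gives $\beta\le12N/(R\eta)$.

In (3), assign $u_j=t(v_l-\bar v)$ to the nodes of clique $l$. Set $a_j=t^2\|v_l-v_{l'}\|^2$ at both ends of each link between cliques $l$ and $l'$, and set all other prices to zero. The triangle inequality makes this feasible, with value at least $t/2-2t^2\eta/N$. Taking $t=N/(8\eta)$ gives $\Lambda\ge N/(32\eta)$.

Thus $\Lambda/\beta\ge R/384$, and $\Delta/\Lambda\to0$ as $s\to\infty$. Corollary 8 completes the proof. ∎

## V. CONCLUSIONS

Under Assumption 1, a radius and a semidefinite program on the transition graph determine the worst-case best-estimate error of the MRISM within a factor $O(\log\log\log N)$, for every chain. For scalar problems on graphs with two-way edges, the diameter determines it within a constant factor.

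We have not settled whether the triple logarithm is necessary, or whether Assumption 1c) can be removed when $d>1$. The universal constants have not been optimized. Finally, the upper bounds wait for the chain to follow particular walks, so they give no practical estimate of the time needed to reach the stated accuracy.
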